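# WHEN THE DISCRETE SMOOTHNESS CLASS OF B-SPLINE UNFOLDING COLLAPSES: AN ARITHMETIC CRITERION FOR LINEAR SECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Szkutnik obtained convergence rates for B-spline unfolding of sphere sizes from binned linear sections over a class defined by the singular functions of the discretized operator, and asked whether they are minimax. We determine when this class contains a nonzero function. Let the splines have order $p\ge2$ and $N$ equal knot intervals, and let the $m\ge N+p-1$ bins be quantile intervals of a polynomial with rational coefficients and positive derivative on $(0,1)$. Let $d$ be the distance, truncated at $N$, from $m$ to the nearest bin number (zero included) that makes every knot a bin edge. For even $p$, the class with exponent $a$ is nontrivial if and only if $d^{p+3/2}=O(1+m^{p+2}N^{3/2-a})$. The same holds for odd $p$ outside one explicit family of designs. Under this condition, the minimax risk over the nonnegative part of a ball of the class is of order $t^{-2a/(2a+3)}$, if $N$ grows fast enough with the experiment size $t$. For the equally populated bins and the parameters of Szkutnik's question, the class is $\{0\}$.

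**Keywords:** inverse problem, stereology, discretization, B-splines, aliasing, minimax risk.

**Mathematics Subject Classification:** 62G05, 45Q05, 41A15.

## 1. THE UNFOLDING PROBLEM AND ITS SMOOTHNESS CLASS

A line probe through a Poisson population of spheres with radii at most 1 yields a collection of chords. Their half-lengths form a Poisson process on $[0,1]$ with intensity $tKf$, where
$$(Kf)(y)=2y\int_y^1f(x)\,dx,$$
$t$ is the size of the experiment and $f$ is the intensity of the radii. The Spektor–Lord–Willis (SLW) problem is to estimate $f$. The norm and inner product of $L^2(0,1)$ are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.

The problem is discretized as in [9, 10]. Fix $p\ge2$, let $n$ run through an infinite set of integers larger than $p$, and put $N=n-p+1$, $h=1/N$, $x_j=jh$. Let $P$ be the orthogonal projection onto the $n$-dimensional space $U$ of order $p$ splines on $[0,1]$ with simple knots $x_j$. The chords are counted in $m=m(n)\ge n$ bins with edges $H^{-1}(i/m)$, and $Q$ is the orthogonal projection onto the functions that are constant on the bins.

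Throughout, $H$ is a polynomial with rational coefficients such that $H(0)=0$, $H(1)=1$ and $H'>0$ on $(0,1)$. This covers both binnings of [10]: equal bins, $H(y)=y$, and approximately equally populated bins, $H(y)=y^2(3-2y)$.

Let $\sigma_1\ge\dots\ge\sigma_n\geq0$ be the singular values of $QK$ restricted to $U$, and let $e_1,\dots,e_n$ be any corresponding orthonormal right singular functions. Define
$$\|f\|_{a,n}^2=\sum_{i=1}^n i^{2a}\langle f,e_i\rangle^2,\qquad \mathcal F_a=\Big\{f\in L^2:\ \sup_n\|f\|_{a,n}<\infty\Big\}.$$
Condition (8) of [10] is a bound on $\|f\|_{a,n}$, imposed for all large $n$. Corollary 1 of that paper derives convergence rates from it for equally populated bins, $m\asymp n$ and $a>2$. Their minimaxity was left open for lack of lower bounds over this class.

Minimax results for the SLW problem were later obtained over Sobolev-type classes that do not involve the discretization. They hold up to a logarithm in [4], and without that loss in [11] and [3]. The effect of binning on minimax risks was studied in [6]. Norms built from powers of a discretized operator are also familiar in finite element theory, where they agree with Sobolev norms for small exponents [1]. These results do not say what $\mathcal F_a$ contains when $a$ is large.

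We show that the answer depends on the arithmetic of $m$ and $N$. Section 2 isolates the error made when a knot cuts a bin. Section 3 gives the criterion for $\mathcal F_a\ne\{0\}$, the minimax rate, and the consequences for [10]. Cubic splines serve as an example in Section 4. The longer proofs and two lemmas are in the Appendix.

## 2. THE DISCRETIZED FOLDING OPERATOR

Constants implied by $\lesssim$ and $\asymp$ do not depend on $n$, and $\mathcal H^a$ denotes the $L^2$ Sobolev space. The stability and approximation properties of B-splines [7] are used freely.

Both $K$ and its adjoint $(K^*g)(x)=\int_0^x2yg(y)\,dy$ map $\mathcal H^k$ into $\mathcal H^{k+1}$. In particular, $\|K(I-P)\|\lesssim h$. The bins meeting $[1/4,3/4]$ have length $O(h)$, so $\|\mathbf 1_{[1/4,3/4]}(K-QKP)\|\lesssim h$. On this interval $K$ is the Volterra operator times a factor that is at least $1/2$. Hence $\sigma_i+h\gtrsim1/i$. Conversely, $\sigma_i\lesssim1/i$ by Proposition 1 of [10]. The operator
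$$T=PK^*QKP+h^2P$$
therefore has eigenvalues $\sigma_i^2+h^2\asymp i^{-2}$ on $U$.

Put $|K|=(K^*K)^{1/2}$, which is compact and injective. Since $T\to K^*K$ in norm, $T^{b/2}\to|K|^b$ in norm for every $b>0$. If $z_n=T^{-a/2}Pf$ is bounded and tends weakly to $z$ along a subsequence, then $T^{b/2}z_n\to|K|^bz$ strongly along it. Taking $b=a$ gives $f=|K|^az$, which determines $z$. Finally, $|K|$ is $K^*$ composed with a partial isometry. Thus $|K|^a$ maps $L^2$ into $\mathcal H^a$ for integer $a$, and for all $a>0$ by interpolation. This proves

**Proposition 1.** *For $a\geq0$ one has $\|f\|_{a,n}\asymp\|T^{-a/2}Pf\|$. If $a>0$ and $f\in\mathcal F_a$, then $\|f\|_{\mathcal H^a}\lesssim\sup_n\|f\|_{a,n}$. If moreover $a>2$, then $T^{-1}Pf$ converges in $L^2$ to the solution $u$ of $K^*Ku=f$.*

We next write $T$ in coordinates. For sequences indexed by $\mathbb Z$, put
$$(w,c)=h\sum_j w_jc_j,\qquad(\nabla w)_j=w_j-w_{j-1},\qquad D=\nabla/h,$$
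$$|w|_s^2=\frac h{2\pi}\int_{-\pi}^{\pi}\Big(1+\frac{|\theta|}h\Big)^{2s}\Big|\sum_jw_je^{-\mathrm ij\theta}\Big|^2d\theta .$$
We call $|\theta|/h$ the frequency. The inverse inequalities $|w|_s\lesssim h^{s'-s}|w|_{s'}$ and $\|v\|_{s,n}\lesssim h^{s'-s}\|v\|_{s',n}$ hold for $s'\le s$.

The index $j$ is identified with the point $x_j$, and a function with the sequence of its values at these points. A family of functions is *uniformly smooth* if its derivatives of each order are locally bounded, uniformly in $n$. An *operator of order 0* has the form $(Xw)_j=\sum_{|i|\le C}\varphi_i(x_j)w_{j+i}$ with uniformly smooth $\varphi_i$. On sequences with a fixed compact support it is bounded in every $|\cdot|_s$. An *operator of order 1* is $X'+X''D$ with $X',X''$ of order 0.

Let $\Phi_k$ be the cardinal B-spline of order $k$ on $[0,k]$, and let $S_j(y)=\Phi_{p+1}(Ny-j)$. For $v\in U$, let $c(v)$ be the coefficients of $\int_y^1v$ in the basis $(S_j)$. For $w,c$ supported in a fixed compact subinterval of $(0,1)$, write
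$$W=\sum w_jS_j,\qquad V=\sum c_jS_j,\qquad g=yW,\qquad\gamma=yV,$$
and define banded matrices $\Lambda$, $G$, $F$ by
$$(\Lambda w,c)=\langle W',V'\rangle,\qquad(Gw,c)=\langle TW',V'\rangle=4\langle Qg,\gamma\rangle+h^2(\Lambda w,c),\qquad F=G-\omega .$$
Here $\omega$ is multiplication by the positive, uniformly smooth sequence $\omega_j=4h^{-1}\langle y^2,S_j\rangle$. The matrix $\Lambda$ is a convolution with symbol $\asymp(\theta/h)^2$. The form $4\langle g,\gamma\rangle-(\omega w,c)$ is symmetric and has zero row sums. Together with the Poincaré inequality on each bin, this gives
$$|Fw|_{-1}\lesssim h^2|w|_1.\tag{1}$$

Let $\ell(y)=H^{-1}(H(y)+1/m)-y$ be the length of a bin starting at $y$. An open interval $J$ with closure in $(0,1)$ is *regular* along a sequence of $n$ if there is an integer $k\ge0$ such that $kh<\ell(y)<(k+1)h$ on $J$ for all large $n$ in that sequence. Put
$$\tau_j=mH(x_j),$$
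so that $\tau_j$ modulo 1 locates the knot $x_j$ within its bin. Let $B_l$ be the 1-periodic Bernoulli function of degree $l$.

**Proposition 2.** *Let $J$ be regular and $L\ge p+2$. For $w,c$ supported in a fixed compact subinterval of $J$,*
$$\begin{aligned}(Fw,c)={}&(F_0w,c)+m^{-p-2}\sum_{l=p+2}^L\Big[(B_l(\tau)X_lw,D^{p+1}c)+(B_l(\tau)Y_lc,D^{p+1}w)\Big]\\&+O(m^{2p+2-L}|w|_0|c|_0).\end{aligned}\tag{2}$$
*Here $F_0$ has order 0 and row sums $O(h)$, and $X_l,Y_l$ have order 1. Moreover,*
$$|X_lw-\kappa_lg'|_0\lesssim h|w|_2,\tag{3}$$
*where $\kappa_{p+2}(x)$ is a nonzero constant times $xH'(x)^{-p-2}$, and $\kappa_l=0$ for $l>p+2$.*

## 3. THE CRITERION AND THE MINIMAX RISK

Define
$$\mathcal M_N=\{m_0\in\mathbb Z:\ m_0H(x_j)\in\mathbb Z\text{ for }0\le j\le N\},\qquad d=\min\{N,\operatorname{dist}(m,\mathcal M_N)\}.$$
Thus $d=0$ exactly when every knot is a bin edge. Call the design *half-aligned* if $2m\in\mathcal M_N$ but $m\notin\mathcal M_N$.

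**Theorem 1.** *Let $p$, $H$ and $m\ge n$ be as in Section 1, let $a>0$, and consider the condition*
$$d^{\,p+3/2}=O\big(1+m^{p+2}N^{3/2-a}\big).\tag{4}$$

1. *If (4) holds, there is a nondegenerate interval $J_0\subset(0,1)$ such that $\sup_n\|\varphi\|_{a,n}\lesssim\|\varphi\|_{\mathcal H^a(\mathbb R)}$ for all $\varphi$ supported in $J_0$.*
2. *Assume that $p$ is even, or that only finitely many of the designs are half-aligned. If (4) fails, then $\mathcal F_a=\{0\}$.*

Condition (4) is automatic for $a\le2$, so the content of the theorem lies above that value. For odd $p$, the function $B_{p+2}$ vanishes at both $0$ and $1/2$, and the leading term of the sum in (2) disappears in half-aligned designs. The necessity of (4) is not claimed for them.

For $M>0$, let $\mathcal F_a^+(M)=\{f\ge0:\sup_n\|f\|_{a,n}\le M\}$.

**Theorem 2.** *Assume (4), and let $n=n(t)$ satisfy $n^{\min\{a,p\}}\gtrsim t^{a/(2a+3)}$. Then, as $t\to\infty$,*
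$$\inf_{\hat f}\ \sup_{f\in\mathcal F_a^+(M)}\mathrm E\|\hat f-f\|^2\asymp t^{-2a/(2a+3)},$$
*where the infimum is over estimators based on the $m(n)$ bin counts. The lower bound also holds for unbinned data. If $a\ge p$, both bounds remain valid when a fixed positive bound on $\|f^{(p)}\|$ is added to the class.*

The exponent is the usual one for singular values of order $1/i$. What makes the lower bound available over this class is Theorem 1. The exponent exceeds all those obtained in [10], for either binning. Our upper bound uses a spectral estimator and says nothing about the quasi-maximum likelihood estimator.

**Corollary 1.** *Let $H(y)=y^2(3-2y)$, $p\ge2$ and $n\le m=o(n^3)$. Then*
$$\mathcal F_a\ne\{0\}\iff m\gtrsim n^{(a+p)/(p+2)}.$$
*In particular, $\mathcal F_a=\{0\}$ whenever $m\asymp n$ and $a>2$.*

The last case is the entire parameter range of Corollary 1 in [10]. That corollary also requires $f$ to be bounded away from zero, so no function satisfies its hypotheses. If positivity and the Sobolev assumption are dropped, only $f=0$ does. Hence no positive minimax lower bound exists in that setting. The restriction to $m\asymp n$, made in [10] for simplicity, has to be abandoned if $a>2$ is wanted with these bins.

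The numerical example of [10] uses equal bins and $m=n$. This design avoids the collapse, but for large $a$ it imposes constraints at interior points.

**Corollary 2.** *Let $H(y)=y$, $m=n$ and $p\ge3$. Then $\mathcal F_a\ne\{0\}$ for every $a>0$. If $a>p+7/2$, every $f\in\mathcal F_a$ satisfies*
$$yf''(y)=f'(y)\qquad\text{at }y=\frac1{p-1},\dots,\frac{p-2}{p-1}.$$

## 4. EXAMPLE: CUBIC SPLINES

For $p=4$, condition (4) reads $d^{11/2}=O(1+m^6N^{3/2-a})$. Theorem 1 gives the following exact ranges.

| Bins | $m$ | $d$ for large $N$ | $\mathcal F_a\neq\{0\}$ exactly for |
|---|---|---|---|
| equal | $n=N+3$ | $3$ | all $a$ |
| equal | $2N$ | $0$ | all $a$ |
| equal | $2N+\lfloor\sqrt N\rfloor$ | $\lfloor\sqrt N\rfloor$ | $a\le19/4$ |
| equal | $\lfloor5N/2\rfloor$ | $\lfloor N/2\rfloor$ | $a\le2$ |
| equally populated | $\asymp N$ | $N$ | $a\le2$ |
| equally populated | $\asymp N^2$ | $N$ | $a\le8$ |
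| equally populated | $N^3$ | $0$ | all $a$ |
| equally populated | $N^3+N$ | $N$ | $a\le14$ |

Adding bins can therefore destroy the class, even when the relative increase tends to zero. In the two rows with $a\le2$, the fastest minimax rate over a nontrivial class $\mathcal F_a^+(M)$ is $t^{-4/7}$. Placing the knots at bin edges removes this limit.

## 5. APPENDIX

Finitely many values of $n$ may be ignored throughout. Put
$$\delta=d/N,\qquad\varepsilon=(N/m)^{p+2},\qquad\eta_a=N^{a-2}\varepsilon\delta^{p+3/2}=\frac{d^{p+3/2}}{m^{p+2}N^{3/2-a}}.$$
If $d<N$, then $\tau_j\equiv\pm dH(x_j)$ modulo 1, with one sign for all $j$. For $l\ge p+2$, the function $B_l$ has a Lipschitz $p$-th derivative. Consequently,
$$|\nabla^iB_l(\tau)_j|\lesssim\delta^{\min\{i,p+1\}}\qquad(d\ge1),\tag{5}$$
the case $d=N$ being trivial. If $1\le d<N$ and $dH$ takes no integer value on $[x_{j-i},x_j]$, the bound improves to $\delta^i$. The letters $\chi,\chi_1$ denote smooth cut-off functions, with $\chi_1=1$ near the support of $\chi$.

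*Proof of Proposition 2.* Let $y(z)=H^{-1}(z/m)$ and consider the sliding bin $I(z)=[y(z),y(z+1)]$. Write $\bar g_z$ for the mean of $g$ over $I(z)$, and put
$$E_z(g,\gamma)=\int_{I(z)}(g-\bar g_z)\gamma\,dy,\qquad e(z)=E_z(g,\gamma).$$
The form $E_z$ is symmetric, and
$$(Fw,c)=4\langle g,\gamma\rangle-(\omega w,c)+h^2(\Lambda w,c)-4\sum_{i\in\mathbb Z}e(i).\tag{6}$$
The function $e$ is continuous and compactly supported. It is smooth except at the points $\tau_j-1$ and $\tau_j$, where an end of the bin meets a knot. By regularity these points are distinct and interlace in a fixed pattern. With brackets denoting jumps, the Euler–Maclaurin formula gives
$$\sum_ie(i)=\int e+\sum_j\sum_{l=2}^L\frac{(-1)^{l-1}}{l!}B_l(\tau_j)\Big([e^{(l-1)}](\tau_j-1)+[e^{(l-1)}](\tau_j)\Big)+O\Big(\int|e^{(L)}|\Big).\tag{7}$$

*The remainder.* Take $W=S_{j+i}$ and $V=S_j$. All derivatives of the polynomial pieces of $g$ and $\gamma$ are $O(m^p)$, and $1/|I(z)|$ is $m$ times a uniformly smooth function of $z/m$. Hence $|e^{(L)}|\lesssim m^{2p+1-L}$ between breakpoints, on a set of length $O(mh)$. Since the matrices are banded, this gives the remainder in (2).

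*The integral.* Define $F_0$ by replacing $\sum e(i)$ with $\int e$ in (6). Its $j$-th row sum is $-4h^{-1}\int E_z(y,yS_j)\,dz=O(m^{-2}h^{-1})=O(h)$. Further,
$$\int e=\langle g,\gamma\rangle-\int|I(z)|\,\bar g_z\bar\gamma_z\,dz.$$
Take again $W=S_{j+i}$ and $V=S_j$. Regard $x=x_j$ as a continuous variable, with the knots at $x+h\mathbb Z$, and substitute $y(z)=x+h\xi$. The last integral becomes
$$h\int\bar g_z\bar\gamma_z\,(m\ell H')(x+h\xi)\,d\xi .$$
Cut the range of $\xi$ at the breakpoints, which are uniformly smooth in $x$ and keep their order, and map each piece affinely onto $[0,1]$.

The resulting integrands are uniformly smooth in $x$. If $k\ge1$ in the definition of regularity, this is immediate, because $\ell/h\asymp1$. If $k=0$, each mean is the mean of one polynomial piece, plus possibly the mean of one truncated power. In the latter, the bin length and the length of the part beyond the knot are both $1/m$ times uniformly smooth functions, the first of which is bounded below. That term is thus $(mh)^{-p}$ times a uniformly smooth function. Therefore $F_0$ has order 0.

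*The jumps.* Put $\zeta(y)=y(y-x_j)^p$ and $\zeta_+=\zeta\mathbf 1_{\{y>x_j\}}$. Then
$$g=g^-+\alpha_j\zeta_+,\qquad\gamma=\gamma^-+\beta_j\zeta_+,\qquad\alpha_j=\frac h{p!}(D^{p+1}w)_j,\qquad\beta_j=\frac h{p!}(D^{p+1}c)_j,$$
where $g^-$ and $\gamma^-$ have no knot at $x_j$. For $z=\tau_j-1+\theta$,
$$e(z)=E_z(g^-,\gamma^-)+\beta_jE_z(g,\zeta_+)+\alpha_jE_z(\gamma^-,\zeta_+).$$
The first term is smooth at $\theta=0$, and the others vanish for $\theta<0$. For small $\theta>0$, the substitution $y=x_j+\xi/m$ gives
$$E_z(g,\zeta_+)=\int_{x_j}^{y(\tau_j+\theta)}(g-\bar g_z)\zeta\,dy=m^{-p-2}\int_0^{\xi(\theta)}m(g-\bar g_z)\,y\,\xi^p\,d\xi.\tag{8}$$
Here $\xi(\theta)=m(y(\tau_j+\theta)-x_j)$ is a smooth function of $(x_j,\theta,1/m)$, equal to $\theta/H'(x_j)$ at $1/m=0$. The factor $m(g-\bar g_z)$ is an average of $\xi$-integrals of
$$g'=\sum_i\Big[w_{j+i}\,\Phi_{p+1}\Big(\frac\xi{mh}-i\Big)+y\,(Dw)_{j+i}\,\Phi_p\Big(\frac\xi{mh}-i\Big)\Big].$$
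We have $mh\ge1$, and regularity fixes the polynomial pieces that occur. The right $\theta$-derivatives of (8) at $0$ are therefore $m^{-p-2}$ times operators of order 1 applied to $w$. Those of order at most $p$ vanish. The same holds with $\gamma^-$ and $c$ in place of $g$ and $w$.

At $z=\tau_j+\theta$, remove the knot by continuing the right-hand polynomial pieces instead. The same integrals then appear for $\theta<0$, so their derivatives enter the jumps with the opposite sign. Inserting both contributions into (7) gives (2).

To prove (3), suppose first that $g$ is affine in these integrals. The combined coefficient of $\beta_j$ in the two jumps of $e^{(l-1)}$ is then the $(l-1)$-st derivative at $\theta=0$ of
$$(\bar g_{\tau_j+\theta}-\bar g_{\tau_j-1+\theta})\int_{x_j}^{y(\tau_j+\theta)}\zeta\,dy=\frac{x_jg'}{(mH'(x_j))^{p+2}}\Big(\frac{\theta^{p+1}}{p+1}+O(1/m)\Big),$$
where the $O$-term may be differentiated. This gives $\kappa_l$. For general $g$, subtract its tangent at $x_j$. The polynomial pieces of $g'-g'(x_j)$, written in the variable $\xi$, have coefficients bounded by $Ch$ times the neighbouring values of $|Dw|+|D^2w|$. This proves (3). □

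*Proof of Theorem 1, part 1.* By (4), there is $d_0$ such that $\eta_a\lesssim1$ for all $n$ with $d>d_0$. Choose an open interval $J$ with closure in $(0,1)$, near which $H'\ge1$, and on which none of $H,2H,\dots,d_0H$ takes an integer value. It is regular, because $\ell\le1/m<h$ there. By Lemma 1 below, for sequences supported in a fixed compact subinterval of $J$,
$$|Fw|_{s'}\lesssim h^{s-s'}|w|_s,\qquad1<s\le a-1,\quad s'=\max\{1,s-\tfrac12\}.\tag{9}$$

For such a sequence $\mu$, define $R\mu\in U$ by $\langle R\mu,v\rangle=(\mu,c(v))$ for all $v\in U$. We claim that, for every compact subinterval of $J$,
$$\|R\mu\|_{s+1,n}\lesssim|\mu|_s,\qquad-1\le s\le\max\{1,a-1\}.\tag{10}$$
For $s=-1$ this follows from $|\chi c(v)|_1\lesssim\|v\|$.

Put $w=\mu/\omega$. The definitions give $-W'=R\Lambda w$ and $-TW'=RGw$, so $R\mu=TR\Lambda w-RFw$. By Proposition 1 and the inverse inequality, for $s\ge1$ and $-1\le s'\le s$,
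$$\|R\mu\|_{s+1,n}\lesssim\|R\Lambda w\|_{s-1,n}+h^{s'-s}\|RFw\|_{s'+1,n}.\tag{11}$$
Also $|\Lambda w|_{s-2}\lesssim|w|_s\lesssim|\mu|_s$. Taking $s=1$, $s'=-1$ and using (1) proves (10) for $s=1$. Interpolation of the map $\mu\mapsto R(\chi\mu)$ covers $-1<s<1$. For $s>1$, inequalities (9) and (11) reduce (10) to the indices $s-2$ and $s'$. Each step enlarges the support by only $O(h)$, so induction on $\lceil2s\rceil$ proves the claim.

Let $\varphi$ be supported in a compact interval $J_0\subset J$. Then $P\varphi=R\mu$ with $\mu_j=-h^{-1}\langle\varphi,S_j'\rangle$. One has
$$|\mu|_{a-1}\lesssim\|\varphi\|_{\mathcal H^a(\mathbb R)},\tag{12}$$
for integer $a\ge0$ because $\mu$ is a difference quotient of local means of $\varphi$, and for other $a$ by interpolation. Now apply (10) with $s=a-1$. □

*Proof of Theorem 1, part 2.* If (4) fails, then $d\to\infty$ and $\eta_a\to\infty$ along a subsequence. We may also assume that $m/N$ converges in $[1,\infty]$. If the limit is infinite, or if $H(y)=y$, every point of $(0,1)$ has a regular neighbourhood. Otherwise $\ell/h$ converges locally uniformly to a constant multiple of $1/H'$, and all but countably many points have one.

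Fix a regular $J$ and $f\in\mathcal F_a$. Steps 1 and 2 use only $d\ge1$ and $\eta_a\to\infty$.

*Step 1: regularity.* Note that $\eta_2\le1$, $\eta_{a-1}=h\eta_a$ and $\mathcal F_a\subset\mathcal F_{a-1}$. After lowering $a$ by an integer and passing to a subsequence, we may thus assume
$$a>2,\qquad\eta_a\to\infty,\qquad\eta_{a-1}\lesssim1.$$
We claim that, for cut-offs supported in $J$,
$$|\chi c(v)|_{b+1}\lesssim\|v\|_{b,n},\qquad v\in U,\quad0\le b\le\max\{2,a-2\}.\tag{13}$$
This is clear for $b=0$. Let $b\ge2$ and suppose that it holds for $b-2$. On $J$ we have $\Lambda c(v)=Gc(T^{-1}v)$. The matrix $G$ is locally bounded in $|\cdot|_{b-1}$, by the inverse inequality combined with (1) if $b=2$ and with Lemma 1 if $b>2$. Hence
$$|\chi_1\Lambda c(v)|_{b-1}\lesssim\|T^{-1}v\|_{b-2,n}\asymp\|v\|_{b,n}.$$
The symbol of $\Lambda$ is $\asymp(\theta/h)^2$, and its commutator with a cut-off has order 1. Iterating over nested cut-offs gives $|\chi c|_{b+1}\lesssim|\chi_1\Lambda c|_{b-1}+|\chi_1c|_0$, and (13) follows for $b$. This proves (13) first for $b=2$, then for $0<b<2$ by interpolation, and then in general.

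Put $s=a-1>1$, $u_n=T^{-1}Pf$, $w=c(u_n)$ and $g_n=Ku_n/2=yW$. From now on, sequence norms are taken after multiplication by suitable cut-offs in $J$. By (13), $|w|_s\lesssim1$. With $\iota=h^{\min\{s-1,1\}}$, we have
$$h|w|_2\lesssim\iota,\qquad h^{s-1}\le h^{s-1}/\varepsilon=\delta^{p+3/2}/\eta_a=o(\delta^{p+3/2}).\tag{14}$$
Since $h\le\delta$, it follows that $\iota=o(\delta^{1/2})$. If $d\to\infty$, it also follows that $\iota=o(\delta)$.

By Proposition 1, $g_n'\to g_*'$ in $L^2$, where $g_*=Ku/2=f'/(4y)$. By (14), the step functions with values $g_n'(x_j)$ have the same limit locally in $L^2(J)$.

*Step 2: the leading term.* The equation $Tu_n=Pf$ reads $\omega w+Fw=\mu$ on $J$, with $\mu_j=-h^{-1}\langle f,S_j'\rangle$. Proposition 1 and (12) give $|\mu|_s\lesssim1$. Take $L\ge2p+2+s$ in (2). Then $\omega w$, $F_0w$ and the remainder are bounded in $|\cdot|_s$, and hence so is
$$m^{-p-2}\sum_l\Big[(D^*)^{p+1}\big(B_l(\tau)X_lw\big)+Y_l^*\big(B_l(\tau)D^{p+1}w\big)\Big].$$
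Fix an integer $r\ge s+p+1$ and apply $m^{p+2}h^{p+1}\nabla^{r-p-1}$. The result has $|\cdot|_0$-norm $O(h^{s-1}/\varepsilon)=o(\delta^{p+3/2})$.

Expand it by the Leibniz rule. Up to shifts and bounded coefficients, its terms are
$$h^{i_0}\,\nabla^{i_1}B_l(\tau)\,\nabla^{i_2}b,\qquad i_0+i_1+i_2=r,$$
where $b$ is $X_lw$ or $Dw$, so that $|b|_{s-1}\lesssim1$. All terms coming from $Y_l^*$ have $i_2\ge p$.

Consider a term with $i_2\ge1$. If $i_0+i_1\ge p+1$, then (5) and $h\le\delta$ bound its norm by $C\delta^{p+1}\iota$. Otherwise $i_2>s$, and its norm is $O(h^{s-1})$. Both bounds are $o(\delta^{p+3/2})$.

Up to a common sign and shift, the remaining terms sum to $\sum_l(\nabla^rB_l(\tau))X_lw$. By (3), (5) and (14), replacing $X_lw$ with $\kappa_lg_n'$ costs $O(\delta^{p+1}\iota)$. Thus, for every compact interval $J_0\subset J$,
$$h\sum_{x_j\in J_0}\big(\nabla^rB_{p+2}(\tau)_j\big)^2g_n'(x_j)^2=o(\delta^{2p+3}).\tag{15}$$

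*Step 3: conclusion.* Along a further subsequence, either $\delta$ is bounded below or $\delta\to0$. In the first case, (15) shows that $\nabla^rB_{p+2}(\tau)_{\lfloor Nx\rfloor}\to0$ in measure on $\{x\in J_0:g_*'(x)\ne0\}$. By Lemma 2 this set is null.

Suppose that $\delta\to0$, and let $x^*\in J_0$ satisfy $dH(x^*)\in\mathbb Z$. Near $0$, the function $B_{p+2}(\pm\theta)$ is a polynomial plus a nonzero multiple of $\theta_+^{p+1}$. For bounded $j-Nx^*$,
$$d\,(H(x_j)-H(x^*))=\delta H'(x^*)(j-Nx^*)(1+O(h)).$$
The polynomial part contributes $O(\delta^r)$ to $\nabla^rB_{p+2}(\tau)_j$. At the first two integers $j>Nx^*$, the sequence $\nabla^r(j-Nx^*)_+^{p+1}$ takes the values $\xi^{p+1}$ and $(1+\xi)^{p+1}-r\xi^{p+1}$, for some $\xi\in(0,1]$. One of these is at least $1/(r+1)$. We can therefore select an index $j$ with
$$|j-Nx^*|\le2,\qquad|\nabla^rB_{p+2}(\tau)_j|\gtrsim\delta^{p+1}.\tag{16}$$

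By (15), applied on a slightly larger interval, $d^{-1}\sum g_n'(x_j)^2\to0$, where the sum is over the selected indices. Consecutive selected indices are $\asymp1/\delta$ apart. Comparing every index with the nearest selected one gives
$$h\sum_{x_j\in J_0}g_n'(x_j)^2\lesssim o(1)+\delta^{-2}|\nabla g_n'|_0^2\lesssim o(1)+(\iota/\delta)^2\to0.$$

In both cases $g_*'=0$ almost everywhere on $J$, and hence on $(0,1)$. Since $g_*(1)=0$, we get $Ku=0$ and $f=K^*Ku=0$. □

*Proof of Theorem 2.* Let $k=\lfloor c_0t^{1/(2a+3)}\rfloor$. Since $n\gtrsim t^{1/(2a+3)}$ and $\sigma_i+h\gtrsim1/i$, a small $c_0$ ensures that $k\le n$ and $\sigma_i\gtrsim1/i$ for $i\le k$. The functions $v_i=QKe_i/\sigma_i$ are orthonormal and constant on the bins. Let $Z_i$ be $t^{-1}$ times the sum of $v_i$ over the observed points. It depends only on the counts, and
$$\mathrm EZ_i=\sigma_i\langle f,e_i\rangle+\langle K(I-P)f,v_i\rangle,\qquad\operatorname{Var}Z_i=t^{-1}\int v_i^2Kf\lesssim t^{-1}.$$
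The estimator $\hat f=\sum_{i\le k}\sigma_i^{-1}Z_ie_i$ therefore satisfies
$$\mathrm E\|\hat f-f\|^2\lesssim k^3/t+k^{-2a}+(1+k^2h^2)\|(I-P)f\|^2.$$
Proposition 1 gives $\|(I-P)f\|\lesssim h^{\min\{a,p\}}$ uniformly over the class. This proves the upper bound.

For the lower bound, take $J_0$ from Theorem 1. Choose a small smooth $f_0\ge0$, supported in $J_0$, which is a positive constant near an interval $J_1$. Let $\varphi\ne0$ be smooth, supported in $(0,1)$ and of integral zero. Put $\varrho=t^{-1/(2a+3)}$, take $\asymp1/\varrho$ disjoint intervals $(z_l,z_l+\varrho)\subset J_1$, and set
$$f_\vartheta(x)=f_0(x)+c_1\varrho^a\sum_l\vartheta_l\,\varphi\big((x-z_l)/\varrho\big),\qquad\vartheta_l\in\{0,1\}.$$
The perturbation has $\mathcal H^i$-norm $O(c_1\varrho^{a-i})$ for integer $i$, and hence $\mathcal H^a$-norm $O(c_1)$. For small $f_0$ and $c_1$, Theorem 1 places all $f_\vartheta$ in $\mathcal F_a^+(M)$. If $a\ge p$, they also satisfy the prescribed bound on $\|f^{(p)}\|$.

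Changing one $\vartheta_l$ changes $Kf_\vartheta$ by $O(\varrho^{a+1})$, and only on an interval of length $\varrho$ on which $Kf_\vartheta\gtrsim1$. The Kullback–Leibler divergence between the two Poisson processes is thus $O(t\varrho^{2a+3})=O(1)$. The squared distance between the two functions is $\asymp\varrho^{2a+1}$. Assouad's lemma ([12], Chapter 2) bounds the risk below by a constant times this squared distance times the number of coordinates, that is, by a multiple of $\varrho^{2a}$. □

*Proof of Corollary 1.* The third difference of $m_0H(x_j)$ is $-12m_0/N^3$. Hence nonzero elements of $\mathcal M_N$ have modulus at least $N^3/12$. For large $n$ it follows that $d=N$ and that the design is not half-aligned. Condition (4) becomes $N^{a+p}=O(m^{p+2})$. □

*Proof of Corollary 2.* Here $\mathcal M_N=N\mathbb Z$ and $d=p-1$ for large $n$, so (4) holds. If $a>p+7/2$, then $\eta_a\asymp N^{a-p-7/2}\to\infty$. Every open interval with closure in $(0,1)$ is regular, so Steps 1 and 2 above apply, with $s>2$. By (15) and (16), $g_n'(x_j)\to0$ along indices with $x_j\to l/(p-1)$, for each $l=1,\dots,p-2$. The functions $g_n'$ are locally bounded in $\mathcal H^1$, so they converge locally uniformly to $g_*'$. Thus $(f'/y)'=0$ at these points. □

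**Lemma 1.** *Let $J$ be regular, $s>1$ and $s'=\max\{1,s-1/2\}$. For $w$ supported in a fixed compact subinterval of $J$,*
$$|Fw|_{s'}\lesssim h^{s-s'}(1+\eta_{s+1})|w|_s.$$
*The term $\eta_{s+1}$ may be omitted if $d$ is bounded and $dH$ takes no integer value on $J$.*

*Proof.* Take $L$ so large that the remainder in (2) is negligible. The row sum of $F_0$ is uniformly smooth and $O(h)$. By interpolation between derivatives, each of its derivatives is locally $O(h^{1/2})$. Hence
$$|F_0w|_{s'}\lesssim h^{1/2}|w|_{s'}+h|w|_{s'+1}\lesssim h^{s-s'}|w|_s.$$
It remains to bound
$$m^{-p-2}|A\,D^ib|_{s'+p+1-i},\qquad A=\chi B_l(\tau),\quad i\in\{0,p\},\quad|b|_{s-1}\le1.\tag{17}$$
If $d=0$, or under the last hypothesis of the lemma, $A$ is uniformly smooth. Then (17) is at most $Ch^{p+2}|b|_{s'+p+1}\lesssim h^{s-s'}$.

For general $d\ge1$ we use a paraproduct decomposition, as in [2]. Write $b=\sum b_\lambda$ over dyadic $1\le\lambda\le2\pi N$, where $b_\lambda$ has frequencies in $(\lambda/2,\lambda]$, or in $[0,1]$ if $\lambda=1$. Then $|b_\lambda|_0\lesssim\lambda^{1-s}$. Split $A=A_\lambda+A^\lambda$, where $A_\lambda$ is obtained with a smooth Fourier multiplier equal to 1 below frequency $\lambda/8$ and to 0 above $\lambda/4$.

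The $A_\lambda$ are uniformly bounded. For $\lambda>1$, the product $A_\lambda D^ib_\lambda$ has frequencies $\asymp\lambda$, and for $\lambda=1$ it has bounded frequencies. So the sum of these products again contributes at most $Ch^{p+2}|b|_{s'+p+1}$ to (17).

For the other part, let $[c]_\lambda^2$ be the largest mean of $c_j^2$ over $\lceil N/\lambda\rceil$ consecutive indices. We need three estimates.

First, if $\tilde b$ has frequencies at most $\lambda$, then $|c\tilde b|_0\lesssim[c]_\lambda|\tilde b|_0$. Indeed, on each block of that length, $\max\tilde b_j^2\lesssim\lambda h\sum(\tilde b_j^2+\lambda^{-2}(D\tilde b)_j^2)$.

Second, for $k\le p+2$, the sequence $D^kA^\lambda$ is the convolution of $D^{p+2}A$ with a kernel of $\ell^1$-norm $O(\lambda^{k-p-2})$. Hence $[D^kA^\lambda]_\lambda\lesssim\lambda^{k-p-2}[D^{p+2}A]_\lambda$.

Third,
$$[D^{p+2}A]_\lambda\lesssim N^{p+2}\delta^{p+1}(\delta+h\lambda)^{1/2}.$$
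This is trivial if $d=N$. Otherwise it follows from (5) and its improvement, because only a fraction $O(\delta+h\lambda)$ of each block lies within $O(1)$ indices of a point of $J$ at which $dH$ is an integer.

These estimates, the inverse inequality and the Leibniz rule give
$$m^{-p-2}|A^\lambda D^ib_\lambda|_{s'+p+1-i}\lesssim m^{-p-2}h^{1-s'}|A^\lambda D^ib_\lambda|_{p+2-i}\lesssim h^{1-s'}\varepsilon\delta^{p+1}(\delta+h\lambda)^{1/2}\lambda^{1-s}.$$
The sum over $\lambda\le d$ is at most $Ch^{1-s'}\varepsilon\delta^{p+3/2}=Ch^{s-s'}\eta_{s+1}$. If $s>3/2$, the sum over $\lambda>d$ obeys the same bound, since $h\le\delta$. If $s\le3/2$, it is at most $Ch^{s-s'}\delta^{p+1}\log(2/\delta)\lesssim h^{s-s'}$. □

The last lemma rests on a qualitative form of Weyl's principle that a polynomial sequence which is not equidistributed is nearly rational. Quantitative forms can be found in [5].

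**Lemma 2.** *Suppose that $d\gtrsim N$ along a sequence of $n$, and that $p$ is even or $2m\notin\mathcal M_N$ along it. Let $r\ge1$. Then $\nabla^rB_{p+2}(\tau)_{\lfloor Nx\rfloor}$ does not tend to zero in measure on any set $E\subset(0,1)$ of positive measure.*

*Proof.* Suppose that it does. Write $B=B_{p+2}$ and $j=\lfloor Nx\rfloor$. The symbol $\approx$ means that the difference of two quantities tends to zero in measure on $E$. Such relations survive fixed shifts of $j$, because $|E\,\triangle\,(E+h)|\to0$. We first establish two facts.

(a) *Let $\rho_n$ be real polynomials of bounded degree with $\rho_n(0)=0$, and let $S$ be finite. If $\operatorname{dist}(\rho_n(x),S+\mathbb Z)\approx0$, then $\rho_n\to0$ uniformly on $[0,1]$.*

Suppose that the largest coefficient tends to infinity along a subsequence. By van der Corput's estimate ([8], Chapter VIII), the integral of $e^{2\pi\mathrm il\rho_n}$ over any subinterval tends to zero for each integer $l\ne0$. The same then holds over $E$. So $\rho_n$ becomes equidistributed modulo 1 on $E$, contrary to the hypothesis. The coefficients are thus bounded. Any limit polynomial takes values in the countable set $S+\mathbb Z$ almost everywhere on $E$. It is therefore constant, and equal to zero.

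(b) *Let $\psi_n$ be real polynomials of degree at most $k$ with $\psi_n(j)\approx0$ modulo 1. Then $\psi_n$ is the sum of an integer-valued polynomial and a polynomial tending to zero uniformly on $[0,N]$, both of degree at most $k$.*

This is clear for $k=0$. For $k\ge1$, apply the induction hypothesis to $\nabla\psi_n$ and sum. This gives $\psi_n(j)=\nu_n(j)+\psi_n(0)+\rho_n(j/N)$, with $\nu_n$ integer-valued, $\rho_n(0)=0$ and $\sup_{[0,1]}|\rho_n'|=o(N)$. Hence $\psi_n(0)+\rho_n(x)\approx0$ modulo 1. Apply (a) along subsequences on which $\psi_n(0)$ converges modulo 1. It shows that $\rho_n\to0$, and then $\psi_n(0)\to0$ modulo 1. This proves (b).

A bounded sequence on $\mathbb Z$ with vanishing $r$-th differences is constant. By compactness, our assumption therefore implies
$$B(\tau_{j+i})\approx B(\tau_j)\qquad\text{for every fixed }i.\tag{18}$$

Let $k=\deg H$ and $q=(2^k)!$. The function $B$ takes each value at most twice on $\mathbb R/\mathbb Z$, since its derivative has exactly two zeros there. Suppose that $\theta_0,\dots,\theta_{2k}\in\mathbb R/\mathbb Z$ have a common value of $B$ and vanishing $(k+1)$-st differences. Then $\theta_i=\theta_0+\epsilon_i\alpha$ with $\epsilon_i\in\{0,1\}$. If $(\epsilon_i)$ is not constant, it is not given by a polynomial of degree at most $k$, since $\epsilon^2-\epsilon$ would have $2k+1$ roots. One of its $(k+1)$-st differences is then a nonzero integer of modulus at most $2^k$, and this integer annihilates $\alpha$. In all cases $q(\theta_1-\theta_0)=0$.

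By compactness and (18), it follows that $q\nabla\tau_j\approx0$ modulo 1. Applying (b) and summing gives
$$mH(x_j)=\nu_n(j)+\rho_n(x_j),\qquad\nu_n(0)=\rho_n(0)=0,\qquad\sup_{[0,1]}|\rho_n'|=o(N),\tag{19}$$
where $\nu_n,\rho_n$ have degree at most $k$ and $q\nu_n$ is integer-valued.

Choose the real number $m_0$ so that $m_0H(j/N)$ and $\nu_n(j)$ have the same coefficient of $j^k$. By (19),
$$|m-m_0|\lesssim\sup_{[0,1]}|\rho_n|=o(N).\tag{20}$$
The coefficients of $H$ are rational, so $m_0/N^k$ is rational with bounded denominator. The numbers
$$\nu_n(j)-m_0H(x_j)=(m-m_0)H(x_j)-\rho_n(x_j),\qquad0\le j\le N,$$
thus have a bounded common denominator. They start at zero and have increments $o(1)$. Hence, for large $n$, $\nu_n(j)=m_0H(x_j)$ for all these $j$, and in particular $m_0=\nu_n(N)$.

Modulo 1, the sequence $\nu_n$ is periodic and belongs to a finite list. Pass to a subsequence on which it is a fixed sequence $\nu$. If $\nu\equiv0$ modulo 1, then $m_0\in\mathcal M_N$, and (20) contradicts $d\gtrsim N$.

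Otherwise, (18) and (19) give $B(\nu(i)+\rho_n(x))\approx B(\rho_n(x))$ for every $i$. When $\nu(i)\notin\mathbb Z$, the equation $B(\nu(i)+\theta)=B(\theta)$ has finitely many solutions modulo 1, because the difference of its two sides is piecewise a nonzero polynomial. By (a), $\rho_n\to0$, and so $B(\nu(i))=B(0)$ for all $i$.

For even $p$, the value $B(0)$ is attained only at the integers, which is a contradiction. For odd $p$, it is attained only on $\frac12\mathbb Z$, so $2m_0\in\mathcal M_N$. By (20), the integer $2m-2m_0$ tends to zero. Thus $2m\in\mathcal M_N$ for large $n$, contrary to the hypothesis. □
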